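# PatchTracker: Upper and Lower Bounds for Amortizing Double Masking over a Video Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

PatchCleanser recovers the label of an image under an adversarial patch whenever the classifier is correct under every pair of masks. With $n$ masks it needs at least $n$ model evaluations per image. We determine how much of this cost can be saved on a stream of $T$ such images, whose labels may change arbitrarily, when the objective is the expected number of wrong frames.

Against a stationary patch, two evaluations per frame give at most $n$ wrong frames in expectation, however long the stream is. Now let the patch move at most $v\le1$ mask strides per frame, and allow $q$ two-mask evaluations of the current frame, where $54\le q\le n/64$. The optimal number of wrong frames is then

$$\Theta\Big(\min\Big\{T,\ \frac nq+\frac{vT\,n^{2/3}}{q^{7/6}}\Big\}\Big).$$

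At unit speed, a vanishing error rate is therefore possible exactly when $q\gg n^{4/7}$. If the budget only has to hold on average, the threshold falls to $n^{1/2}$, up to logarithmic factors. The lower bounds are for black-box defenses, real-valued pixels and a stride at least the patch width. Their attacker may change the patch content in every frame and observe past queries.

## 1 Introduction

A patch attacker controls the pixels of one small region of an image. PatchCleanser [1] defends any classifier against this attacker using a set of $n$ masks, one of which covers the patch. It requires *two-mask correctness*: the classifier labels the clean image correctly under every pair of masks. Its double-masking algorithm uses between $n$ and $O(n^2)$ evaluations, and its challenger-masking algorithm uses between $n$ and $2n$.

**Limitation of prior works: every frame pays the full cost.** A camera produces a stream of images, and a physical patch cannot jump across the field of view. Per-image defenses [1, 2, 3] make no use of this. The authors of [1] suggest defending only a subset of the frames. That leaves the other frames unprotected, and carrying a label forward fails whenever the true label changes.

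**PatchTracker: remembering the patch location.** We keep a *champion* location from frame to frame and test it against a random *challenger*. Every wrong output gives the challenger a chance to land on the patch, and a champion that covers the patch cannot be defeated.

Motion makes the problem harder. The attacker can switch the patch off, move it, and stage false discoveries elsewhere so that the defense forgets the true one. We find the best possible response to this, up to a constant factor.

| Setting | Evaluations per frame | Expected wrong frames |
|---|---|---|
| Any motion [1] | $\Theta(n)$ | $0$ |
| Stationary patch | $2$ | at most $n$ |
| Speed $v$, real-time | $q\in[54,n/64]$ | $\Theta(\min\{T,\ n/q+vTn^{2/3}q^{-7/6}\})$ |
| Speed $v$, buffered | $q\in[400,n/64]$ on average | $\min\{T,\ (n+vT\sqrt n)/q\}$, up to a factor $O(\log^2(n/q))$ |

*Table 1: Results for streams of two-mask-correct frames. The lower bounds use the black-box model of Section 2 and a stride at least the patch width.*

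We make three contributions.

- We give defenses that work with any classifier and bound the expected number of errors of an adaptive attacker (Theorems 1–3).
- We prove a lower bound for all black-box defenses, which our buffered defense meets up to logarithmic factors (Theorem 4).
- We prove that our real-time defense is optimal up to a constant factor (Theorem 5). This separates real-time from buffered defenses by a polynomial factor.

## 2 Problem Formulation

### 2.1 Classifier, Masks, and Stream

Images have pixel values in $[0,1]$, and the patch is a $p\times p$ square. We use the regular mask grid of [1] with stride $s$, on images of side $p+ks-1$. There are $n=k^2$ *cells* $i\in\{0,\dots,k-1\}^2$. The mask $\mathbf m_i$ zeroes the square of side $p+s-1$ with corner $si$. A patch with corner $u$ *lies in cell* $\lfloor u/s\rfloor$, and the mask of that cell covers it.

A stream is a sequence of labeled clean frames $(\mathbf x_t,y_t)$, $t=1,\dots,T$. We assume that the classifier $\mathbb F$ is two-mask correct on each frame:

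$$\mathbb F(\mathbf x_t\odot\mathbf m_i\odot\mathbf m_j)=y_t\quad\text{for all }i,j.$$

We assume no relation between different frames or labels.

### 2.2 Threat Model

**Attacker capability.** In frame $t$ the attacker places a patch of arbitrary content in a cell $\pi_t$, producing $\mathbf x'_t$. The attacker has *speed* $v\in[0,1]$ if

$$\|\pi_t-\pi_{t'}\|_\infty\le\lceil v|t-t'|\rceil\quad\text{for all }t,t'.$$

This holds if the patch moves at most $vs$ pixels per frame.

**Attacker knowledge.** The attacker knows the classifier, the stream, the defense and all its past coins. It does not know the coins for the current or later frames.

**The prediction table.** Put $G_t(i,j)=\mathbb F(\mathbf x'_t\odot\mathbf m_i\odot\mathbf m_j)$. This table is symmetric, and two-mask correctness gives

$$G_t(\pi_t,j)=y_t\quad\text{for all }j.\tag{1}$$

### 2.3 Defense Objective

A defense knows the parameters, sees the pixels, and accesses $\mathbb F$ only through queries. It must label each frame before the next arrives. We consider two kinds of budget $q$.

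- A **real-time** defense queries at most $q$ entries of $G_t$ during frame $t$, and nothing else.
- A **buffered** defense may query any images, including masked copies of old frames. Its expected total number of queries is at most $qT$.

Every real-time defense is also buffered. We write $\mathrm{Err}_{\rm rt}$ and $\mathrm{Err}_{\rm buf}$ for the least expected number of wrong frames that a defense of each kind can guarantee over all classifiers, streams and attackers above.

## 3 PatchTracker Design

We start with a stationary patch, and then handle motion under each kind of budget.

### 3.1 A Persistent Champion for Stationary Patches

> **Algorithm 1.** Start with any champion cell $c$. In frame $t$:
> 1. Output $G_t(c,c)$.
> 2. Draw a uniform cell $j$. If $G_t(c,j)\ne G_t(c,c)$, set $c\gets j$.

**Theorem 1.** *For $v=0$, Algorithm 1 makes more than $m$ errors with probability at most $(1-1/n)^m$, for every integer $m\ge0$. Its expected number of errors is at most $n$.*

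*Proof.* Let $\pi$ be the patch cell. By (1), once $c=\pi$ the output is always correct and $c$ never changes. In a wrong frame, $j=\pi$ with conditional probability $1/n$. In that case $G_t(c,j)=y_t\neq G_t(c,c)$, so $\pi$ becomes the champion. ∎

With the default $n=36$ of [1], the probability of ever exceeding 500 wrong frames is below $10^{-6}$.

### 3.2 Real-Time Defense for Moving Patches

**Challenger masking on a subset.** We use the challenger game of [1, Appendix B] as a deterministic subroutine $\mathrm{Resolve}_t(R)$ on a nonempty set $R$ of cells. It first assigns each $i\in R$ the label $G_t(i,i)$. While two remaining cells $i,j$ have different labels, it queries $G_t(i,j)$ and deletes one of the two whose label differs from the answer. It returns the surviving label.

This takes at most $2|R|$ queries. By (1), $\pi_t$ is never deleted, so

$$\pi_t\in R\ \Longrightarrow\ \mathrm{Resolve}_t(R)=y_t.\tag{2}$$

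**Anchors.** Let $r=\lfloor\sqrt{q/54}\rfloor$. Cut the grid into $N=\lceil k/r\rceil^2$ tiles of side $r$, truncated at the boundary. Let $\bar c$ be the union of a tile $c$ and its at most eight neighbors.

A champion tile that contains the patch stays undefeated for $L=\lfloor r/v\rfloor$ frames, where $L=\infty$ if $v=0$. Saving the champion once every $L$ frames therefore records every true discovery. We call the saved tiles *anchors*. Let $A=\lceil N^{1/3}\rceil$.

> **Algorithm 2.** Start with any champion tile $c$. In frame $t$:
> 1. If $L$ divides $t$, save $c$ as an anchor.
> 2. Output $\hat y=\mathrm{Resolve}_t(\bar c)$.
> 3. With probability $1/2$, let $c'$ be a uniform tile. Otherwise draw $a\in\{1,\dots,A\}$ with probability proportional to $a$, and let $c'$ be uniform among the tiles within $\ell_\infty$ tile distance $a+1$ of the $a$-th most recent anchor. If that anchor does not exist, take $c'=c$.
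> 4. If $\mathrm{Resolve}_t(\bar c\cup\bar c')\ne\hat y$, set $c\gets c'$.

Each frame uses at most $18r^2+36r^2\le q$ queries.

**Theorem 2.** *For $54\le q\le n$, the expected number of errors of Algorithm 2 is at most*

$$2N+\frac{100A^2T}{L}=O\Big(\frac nq+\frac{vTn^{2/3}}{q^{7/6}}\Big).$$

*Proof.* Call frame $t$ a *capture* if its output is wrong and $\pi_t\in c'$. By (2), a capture makes $c'$ the champion. During the next $L$ frames the patch stays within $r$ cells of $\pi_t$. Both calls to Resolve are then correct, so there is no error and the champion is unchanged.

Whether a frame is wrong is decided before $c'$ is drawn. A wrong frame is a capture with probability at least $1/(2N)$. Hence the errors up to and including the first capture number at most $2N$ in expectation. This settles $v=0$.

Now let $t$ be a wrong frame whose latest preceding capture is $t_0$. Then $t-t_0>L$. The tile captured at $t_0$ was saved at the multiple $u$ of $L$ in $(t_0,t_0+L]$. It is now the $a$-th most recent anchor, where $a=\lfloor(t-u)/L\rfloor+1$. We have

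$$t-t_0\le(a+1)L\qquad\text{and}\qquad a\le 2(t-t_0)/L.$$

The first inequality puts the patch within tile distance $a+1$ of this anchor. If $a\le A$, the capture probability is therefore at least

$$\frac12\cdot\frac a{A^2}\cdot\frac1{(2a+3)^2}\ge\frac1{50aA^2}.$$

If $a>A$, it is at least $1/(2N)\ge1/(2A^3)$, which gives the same bound.

So frame $t$ is a capture with conditional probability at least $L/(100A^2(t-t_0))$. The expected number of errors after the first capture is thus at most

$$\frac{100A^2}{L}\ \mathbb E\sum_{\text{later captures }t}(t-t_0)\le\frac{100A^2T}L,$$

because the sum telescopes. Finally, $N=O(n/q)$ and $L=\Omega(\sqrt q/v)$. ∎

### 3.3 Buffered Defense for Moving Patches

A buffered defense can occasionally resolve a large region. We keep nested squares $R_0\supseteq\dots\supseteq R_J$ and use each to audit the next. Assume $400\le q\le n$, and let $J$ be the least integer with $2^J\ge10k/\sqrt q$. Then $2^J\le k$.

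**Regions.** Let $D_j\in\{1,2,4,\dots\}$ be the least value with $D_j\ge k3^{-j}$. Define side lengths

$$\ell_0=k,\qquad \ell_j=\min\{\ell_{j-1},\lceil(\ell_{j-1}+D_j)/2\rceil\}.$$

The level-0 square is the whole grid. The four *children* of a level-$(j-1)$ square are its corner squares of side $\ell_j$, in a fixed cyclic order.

Every subset of the parent of diameter at most $D_j$ lies in a child. This is trivial if $\ell_j=\ell_{j-1}$. Otherwise a subset contained in no child has diameter at least $2\ell_j-\ell_{j-1}+1>D_j$.

Since $D_j\le1+2k3^{-j}$, we have $2^j\ell_j\le2^{j-1}\ell_{j-1}+2^j+k(2/3)^j$. Hence $\ell_j\le5k2^{-j}$ for $j\le J$.

**Windows.** Cut time into level-$j$ windows of $D_j\lfloor1/v\rfloor$ frames, using one window if $v=0$. These refine the level-$(j-1)$ windows. Their number is $w_j\le1+2vT3^j/k$. The cells visited by the patch in one level-$j$ window have diameter at most $D_j$.

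> **Algorithm 3.** Start with each $R_j$ the first child of $R_{j-1}$. Level $j$ has a counter, which is zeroed at the start of each level-$j$ window. In frame $t$:
> 1. Output $\mathrm{Resolve}_t(R_J)$.
> 2. Choose at most one level, taking $j\in\{1,\dots,J\}$ with probability $\rho_j=q4^j/(800Jn)$.
> 3. If $\mathrm{Resolve}_t(R_j)\ne\mathrm{Resolve}_t(R_{j-1})$, call Reject$(j)$.
>
> Reject$(j)$ increments counter $j$. If it reaches 4, call Reject$(j-1)$. Otherwise move $R_j$ to the next child, reset all deeper squares to first children, and zero their counters.

The probabilities $\rho_j$ sum to less than one. Step 1 costs at most $2\ell_J^2\le q/2$ queries. Step 3 costs at most $\sum_j4\ell_{j-1}^2\rho_j\le q/2$ in expectation.

**Theorem 3.** *For $400\le q\le n$, the expected number of errors of Algorithm 3 is at most $800J^2(n+18vT\sqrt n)/q$, where $J=O(\log(2n/q))$.*

*Proof.* We first claim that whenever Reject$(j)$ is called, the patch has been outside the present square $R_j$ at some frame of the current level-$j$ window. For a call from Step 3 this follows from (2). For a recursive call, all four children of $R_j$ were rejected within one level-$(j+1)$ window. By induction no child contains all the cells visited in that window, so $R_j$ does not contain them either. In particular, Reject$(0)$ is never called.

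Let $\sigma_j$ count the frames in which $R_j$ is moved or reset, with $\sigma_0=0$. Between two zeroings of counter $j$, at most three chains of calls end at level $j$. Therefore $\sigma_j\le\sigma_{j-1}+3(\sigma_{j-1}+w_j)$, and

$$\sigma_j\le3\sum_{i=1}^j4^{j-i}w_i\le4^j(1+18vT/k).$$

By (2), $\mathrm{Resolve}_t(R_0)=y_t$. So in every wrong frame some level $j$ disagrees with level $j-1$, and $R_j$ is then moved or reset with probability at least $\rho_j$. The expected number of errors is at most $\sum_j\mathbb E[\sigma_j]/\rho_j$, which gives the bound. ∎

## 4 Limits of Amortization

We first reduce to a game on tables, and then give one attack for each kind of budget.

### 4.1 From Tables to Images

In each frame of the *table game*, the attacker chooses $\pi_t$, a label $y_t\in\{0,1\}$, and a symmetric binary table $G_t$ satisfying (1). It knows the earlier queries. The player sees only the entries it queries and guesses $y_t$. A buffered player may also query earlier tables.

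**Lemma 1.** *Let $s\ge p$ and $n\ge3$. Suppose a table-game attacker of speed $v$ forces $m$ expected errors on every real-time player with budget $q$. Then $\mathrm{Err}_{\rm rt}\ge m$. The same holds for buffered players and $\mathrm{Err}_{\rm buf}$.*

*Proof.* Since $s\ge p$, the pixel $e_i=si+(p-1,p-1)$ is covered by $\mathbf m_i$ and by no other mask. It belongs to a patch in cell $i$.

Draw clean frames $\mathbf x_t$ with independent pixels uniform on $(0,1]$, and independent uniform binary labels $y_t^*$. For each $t$, cell $z$ and symmetric binary table $\Gamma$, obtain $\mathbf x_t^{z,\Gamma}$ by independently resampling pixel $e_z$ of $\mathbf x_t$. Define $\mathbb F$ to be

- $y^*_t$ on the two-masked copies of $\mathbf x_t$;
- $\Gamma(i,j)$ on $\mathbf x_t^{z,\Gamma}\odot\mathbf m_i\odot\mathbf m_j$ when $z\notin\{i,j\}$;
- $0$ elsewhere.

Almost surely no image is assigned twice, and the stream is two-mask correct. When the table attacker plays $(\pi_t,y_t,G_t)$, put $\beta_t=y_t\oplus y_t^*$ and show $\mathbf x_t^{\pi_t,G_t\oplus\beta_t}$. Its prediction table is $G_t\oplus\beta_t$.

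The frames shown and the bits $\beta_t$ are independent and uniform, whatever the attacker plays. An image in the first two classes that is not a two-masked copy of a frame already shown contains a uniform real that the defense has not seen. It is therefore queried with probability zero.

A player can thus simulate the defense. It samples the frames and the $\beta_t$ itself, answers two-mask queries with $G_t\oplus\beta_t$, and answers other queries with 0. It outputs the defense's label XOR $\beta_t$. It respects the budget and has the same expected number of errors. By averaging, some fixed classifier and stream force $m$ errors. ∎

A frame is *blank* if $y_t=0$ and $G_t\equiv0$. Blank frames reveal nothing about $\pi_t$. Our attackers move only during blank pauses, by one $\ell_\infty$ step every $\tau=\lceil1/v\rceil$ frames, which respects speed $v$. We put $\tau=\infty$ if $v=0$.

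### 4.2 Lower Bound for Buffered Defenses

**Theorem 4.** *For $s\ge p$ and $1\le q\le n/64$,*

$$\mathrm{Err}_{\rm buf}=\Omega\big(\min\{T,\ (n+vT\sqrt n)/q\}\big).$$

*Proof.* Let $P=\min\{T,k\tau\}$ and $W=\min\{P,\lfloor n/(64q)\rfloor\}$. Alternate *periods* of $P$ frames with blank pauses of $P$ frames. There are $m\ge T/(3P)$ complete periods, and the patch can reach any cell between two of them.

In each period, independently choose a uniform cell $z$, one of $\lfloor P/W\rfloor$ disjoint *bursts* of $W$ consecutive frames uniformly, and a fair coin. Place the patch at $z$. On heads, the frames of the burst have $y_t=1$ and $G_t(i,j)=\mathbf 1[z\in\{i,j\}]$. All other frames are blank.

Let $Q$ be the expected number of queries made in a given period. Conditioned on tails, this expectation is at most $2Q$, and these queries are independent of $z$ and of the burst. So on tails, some query made during the burst names $z$ with probability at most $2Q\cdot(2W/P)\cdot(2/n)$.

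If none does, the run with heads gives the same outputs during the burst, and the two runs together make $W$ errors there. The period thus contributes at least $\frac W2(1-8QW/(Pn))$ expected errors. Summing over periods gives at least

$$\frac W2\Big(m-\frac{8qTW}{Pn}\Big)\ge\frac{Wm}4\ge\frac{WT}{12P}.$$

Since $T/P\ge\max\{1,vT/(2k)\}$, the theorem follows. ∎

### 4.3 Lower Bound for Real-Time Defenses

**Theorem 5.** *For $s\ge p$ and $1\le q\le n/64$,*

$$\mathrm{Err}_{\rm rt}=\Omega\Big(\min\Big\{T,\ \frac nq+\frac{vTn^{2/3}}{q^{7/6}}\Big\}\Big).$$

**Intuition.** The attacker of Theorem 4 waits long enough to cross the whole grid after every burst. The new attacker waits much less, and hides the patch among decoy cells that behave like it. A discovered cell falls silent in the next frame, so a real-time player has only $q$ queries with which to examine it.

These examinations still leak some information about the patch. To stop the leak from accumulating, the patch follows paths that are hard to predict.

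**Lemma 2** (Benjamini, Pemantle and Peres [4]). *There are an absolute constant $K\ge1$, a function $g$ with $\sum_{d\ge1}g(d)\le K$, and a random path $X_0=0,X_1,\dots$ in $\mathbb Z^2$ with $\|X_{t+1}-X_t\|_\infty\le1$, such that*

$$\Pr[X_{t+d}=x\mid X_0,\dots,X_t]\le g(d)\quad\text{for all }t\ge0,\ d\ge1,\ x\in\mathbb Z^2.$$

Theorem 1.1(a) of [4] gives, for every $\alpha<1$, a process on $\mathbb Z$ with steps $\pm1$ for which this conditional probability is at most $C_\alpha d^{-\alpha}$. Lemma 2 takes two independent copies with $\alpha=3/4$.

*Proof of Theorem 5.* Let $\varepsilon=1/(16K^2)$. Let $b$ be the least even positive integer with $M:=b^2/2\ge q/\varepsilon$, and put $H=\lfloor(k/(9b))^{1/3}\rfloor$.

Theorem 4 supplies the term $n/q$. It also proves the whole bound if $v=0$, or if $H<100$, because the latter means $n/q=O(1)$. So assume $v>0$ and $H\ge100$, and set

$$S=H^2,\qquad W=\lfloor S^2/100\rfloor,\qquad \mu=\frac1{\varepsilon S^2M},\qquad\delta=\frac1{2q}.$$

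Then $b=\Theta(\sqrt q)$, $W=\Theta((n/q)^{2/3})$ and $q\mu\le S^{-2}$.

**Geometry.** A cell is *even* or *odd* according to its first coordinate. A *block* is a $b\times b$ square, so it has $M$ cells of each kind. A *territory* is a square of $3S\times3S$ blocks. Its *core* consists of the even cells in its central $S\times S$ blocks, and has $1/(\varepsilon\mu)$ cells. Since $9H^3b\le k$, the grid contains a $3H\times3H$ array of disjoint territories.

**Schedule.** The attack repeats independent *epochs*. An epoch has $H$ *rounds*, a round has $S$ *slots*, and a slot has $W$ frames. Round $h\in\{0,\dots,H-1\}$ uses territory $Y_h=U+X^\circ_h$. Here $U$ is uniform on $\{H,\dots,2H-1\}^2$, and $X^\circ$ is an independent path from Lemma 2.

**One round.** Choose a *home* $z$ uniformly from the core of $Y_h$, and a fresh path $X$ from Lemma 2. Give every even cell of the grid an independent *mark bit*, equal to 1 with probability $\mu$. Then force the mark bit of $z$ to 1.

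Each frame of a slot is either blank or a *trap frame*. A query $(i,j)$ in a trap frame *touches* $i$ and $j$. A cell is *live* if it is marked and was not touched in an earlier frame of the round. Touching a live cell *discovers* it.

Each slot has its own fair coin. On tails, the slot is blank. On heads, it consists of trap frames up to and including the first frame with a discovery, and is blank afterwards.

In a trap frame, each unordered pair $\{i,j\}$, including $i=j$, gets a fresh *noise bit* $\xi_{ij}$, equal to 1 with probability $\delta$. The table is

$$G_t(i,j)=\mathbf 1[\,i\text{ or }j\text{ is live, and }\xi_{ij}=0\,].$$

The following rules place the patch and ensure (1) in trap frames.

- While $z$ is live, $\pi_t=z$ and $y_t=1$. The noise bits of pairs containing $z$ are forced to 0.
- Suppose $z$ lies in block $B(z)$ and was discovered in slot $u$. In each slot $u'>u$, the patch sits at a fresh uniform odd cell of block $B(z)+X_{u'-u}$, and $y_t=0$. The noise bits of pairs containing $\pi_t$ are forced to 1.

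The patch stays in its territory throughout the round. To let it move, insert $2b\tau$ blank frames after each slot, another $6Sb\tau$ after each round, and another $9HSb\tau$ after each epoch. In every prefix of the stream, the fraction of frames that belong to slots is then at least

$$\frac W{W+17b\tau}.\tag{3}$$

We show that every such frame is wrong with probability at least $1/3$. Fix an epoch and condition on everything before it. If the stream ends during the epoch, extend it with frames in which the player makes no queries.

**Transcripts.** The transcript records the player's coins, the slot coins, and the bits *read* by queries. A query in a trap frame first reads the unread mark bits of its even cells, one at a time. If one of its cells is live, it then reads its noise bit, unless that was read already. The transcript determines every answer.

We end the transcript at a *collision*, which is the moment a second mark bit equal to 1 is read within one frame. Thus noise bits are read only in discovery frames. Each such frame reads at most $q$ of them, and all belong to pairs containing the one discovered cell.

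**Likelihood ratios.** Let $\mathbb E_0$ refer to the *reference experiment*, which has no home and forces no bits. Fix a round, a home $z$ and a path $X$. The likelihood ratio $\Lambda(z,X)$ of the round's transcript, relative to the reference experiment, is the product of the following factors:

1. the mark bit of $z$ divided by $\mu$, if it has been read;
2. $(1-\xi)/(1-\delta)$ for each noise bit $\xi$ read in the frame that discovers $z$;
3. for each discovery frame in a later slot,
$$1+\frac1M\sum_j\Big(\frac{\xi_j}\delta-1\Big).$$

In the third factor, $j$ ranges over the odd cells of the current block $B(z)+X_{u'-u}$ whose noise bit $\xi_j$ with the discovered cell has been read. This factor averages over the $M$ possible patch cells. Its running value is always at least $1-q/M\ge1/2$.

In the reference experiment, each read multiplies $\Lambda(z,X)$ by a factor of conditional mean one. For a territory $a$, let $\Lambda_h(a)$ be the final ratio of round $h$, averaged over $X$ and over $z$ in the core of $a$. Rounds after a collision have ratio 1.

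**Lemma 3.** *Conditioned on any transcript of the earlier rounds,*

$$\mathbb E_0[\Lambda_h(a)\Lambda_h(a')]\le1+\frac{\mathbf 1[a=a']}{2K}.$$

*Proof.* Fix $(z,X)$ and $(z',X')$, with running ratios $\Lambda$ and $\Lambda'$. A read that affects at most one of them preserves the conditional mean of $\Lambda\Lambda'$. A read can affect both in three ways.

*Case I: $z=z'$, and the factors have type 1 or 2.* The mark bit multiplies the mean by $1/\mu$. The noise bits together multiply it by at most $(1-\delta)^{-q}\le2$.

*Case II: one factor has type 2 and the other has type 3.* One decreases in the bit and the other increases. The mean does not grow.

*Case III: both factors have type 3, and the two current blocks coincide.* The read multiplies the mean by at most $1+4/(\delta M^2)$. A whole frame therefore multiplies it by at most $\exp(8q^2/M^2)\le1+\varepsilon$.

If $a\ne a'$, only Case II can occur, which proves the bound.

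Let $a=a'$. Let $\sigma$ be the end of the first slot by which both $z$ and $z'$ have been discovered, or the end of the round's transcript if that is earlier. Case III cannot occur before $\sigma$. So $\mathbb E_0[\Lambda_\sigma\Lambda'_\sigma]$ is at most 1 if $z\ne z'$, and at most $2/\mu$ if $z=z'$.

After $\sigma$, the conditional mean grows by a factor of at most $(1+\varepsilon)^I$, where $I$ counts the remaining slots in which the two blocks coincide. Fix the transcript up to $\sigma$, and suppose $z'$ was discovered no earlier than $z$. The other order is symmetric. Then $\Lambda_\sigma\Lambda'_\sigma$ does not depend on $X'$. For fixed $X$, expanding over sets of coincidence times and applying Lemma 2 gives

$$\mathbb E_{X'}(1+\varepsilon)^I\le\sum_{m\ge0}(\varepsilon K)^m=\frac1{1-\varepsilon K}.$$

Two independent homes coincide with probability $\varepsilon\mu$. Averaging over homes and paths yields

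$$\mathbb E_0[\Lambda_h(a)^2]\le\frac{1+2\varepsilon}{1-\varepsilon K}\le1+5\varepsilon K\le1+\frac1{2K}.\qquad∎$$

**Lemma 4.** *In each round of the attack, the transcript reads the mark bit of the home with probability at most $1/20$.*

*Proof.* Define

$$Z_h(a)=\mathbb E_Y\Big[\mathbf 1[Y_h=a]\prod_{i<h}\Lambda_i(Y_i)\Big].$$

With $Y'$ an independent copy of $Y$, Lemma 3 gives

$$\mathbb E_0\sum_aZ_h(a)^2\le\mathbb E\Big[\mathbf 1[Y_h=Y'_h]\prod_{i<h}\Big(1+\frac{\mathbf 1[Y_i=Y_i']}{2K}\Big)\Big].$$

Expand the product. The two paths meet at all of the times $h_1<\dots<h_{m+1}=h$ with probability at most $H^{-2}\prod_{i\le m}g(h_{i+1}-h_i)$. The factor $H^{-2}$ comes from $U$, and the others come from Lemma 2. Summing over the gaps,

$$\mathbb E_0\sum_aZ_h(a)^2\le H^{-2}\sum_{m\ge0}2^{-m}=\frac2S.$$

For a cell $c$ in the core of $a$, put $w(c)=\varepsilon\mu Z_h(a)$. Let $D$ be the set of core cells whose mark bits are read in round $h$, so $|D|\le2qWS$. Until the home's mark bit is read, the likelihood ratio of round $h$ equals 1. The probability in the lemma is therefore $\mathbb E_0\sum_{c\in D}w(c)$.

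Since $\sum_cw(c)^2=\varepsilon\mu\sum_aZ_h(a)^2$, Cauchy–Schwarz bounds this probability by

$$\sqrt{2qWS\cdot\varepsilon\mu\cdot2/S}=\sqrt{4\varepsilon q\mu W}\le\sqrt{4\varepsilon/100}\le\frac1{20}.\qquad∎$$

**Lemma 5.** *An epoch of the attack has a collision with probability at most $1/100$.*

*Proof.* Call a marked cell other than the home a *decoy*. A frame reads at most $2q$ mark bits. There are three kinds of collision.

*Two decoys.* This has probability at most $2q^2\mu^2\le2/S^4$ in each of at most $HSW$ trap frames.

*The home, then a decoy.* The home is discovered at most once per round, so this has probability at most $2q\mu\le2/S^2$ per round.

*A decoy, then the home.* Fix all randomness except the home of the round. Until the home's bit is read, the round agrees with the reference round, which does not depend on the home. That reference round touches at most $2qS$ cells in its discovery frames, and the home must be one of them. This has probability at most $2qS\varepsilon\mu\le2\varepsilon/S$ per round.

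The total is at most $1/(50H)+2/H^3+2\varepsilon/H\le1/100$. ∎

**Completing the proof.** By Lemmas 4 and 5, the home of any given round is touched with probability less than $0.1$.

Fix a slot and condition on its coin being heads. The home is then touched in this round with probability at most $0.2$. A decoy is discovered in this slot with probability at most $2qW\mu\le0.02$. So with probability at least $0.78$, all $W$ frames of the slot have label 1 while every answer is 0.

On this event, change the coin to tails and keep all other randomness. The player receives the same answers during the slot and gives the same outputs, but every label is now 0. Each frame of the slot is therefore wrong with probability at least $0.39$.

By (3), the expected number of errors in the table game is at least

$$\frac T3\cdot\frac W{W+17b\tau}=\Omega\Big(T\min\Big\{1,\frac{vn^{2/3}}{q^{7/6}}\Big\}\Big).$$

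Lemma 1 transfers the bound to images. ∎

Theorems 2–5 give the two thresholds. Here *error rate* means $\limsup_{T\to\infty}\mathrm{Err}/T$.

**Corollary 6.** *Let $s\ge p$, $v=1$ and $n\to\infty$. The optimal real-time error rate tends to zero if and only if $q/n^{4/7}\to\infty$. For buffered defenses, $q/\sqrt n\to\infty$ is necessary and $q/(\sqrt n\log^2n)\to\infty$ is sufficient.*

## 5 Discussion

### 5.1 Stream Guarantees and Per-Image Guarantees

**A weaker robustness notion.** PatchCleanser is correct on every certified frame. PatchTracker bounds the number of errors without saying which frames they fall on.

Randomness is essential to this guarantee in the table game. Run a deterministic real-time player on blank frames. Some cell $z$ is named in at most $2qT/n$ frames. In every other frame, a stationary attacker can set the label and row $z$ opposite to the player's output without changing any answer. This forces $(1-2q/n)T$ errors.

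**Frames without two-mask correctness.** The proofs of Theorems 1 and 2 allow any initial champion and anchors, so they apply to every interval of two-mask-correct frames. Each run of uncertified frames therefore costs one restart. The restart adds at most $n$ expected errors on the certified frames for Algorithm 1, and at most $2N$ for Algorithm 2.

### 5.2 Limitations and Future Work

**Small mask sets.** The moving-patch results are asymptotic and give no saving at $n=36$. Only Theorem 1 is useful at that size. We report no experiments.

**Weaker attackers.** Our lower bounds use a worst-case classifier, labels that change freely, and patch content that changes between frames. Theorem 5 also uses the attacker's view of past queries, while Theorem 4 does not. We do not know the real-time threshold when past queries stay secret.

**The buffered gap.** A factor of $O(\log^2(n/q))$ remains between Theorems 3 and 4.

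## 6 Related Work

### 6.1 Efficient Patch Defenses

Two-mask correctness, the mask grid and the challenger game are due to Xiang, Mahloujifar and Mittal [1]. Our overlapping children apply their mask construction recursively. PatchCURE [2] reduces computation through the model architecture. CertMask [3] studies mask coverings and proposes a single round of $O(n)$ evaluations per image. CertVLA [5] obtains a guarantee over a sequence of frames by repeating a dual-mask search at every policy query, and each accepted query checks a full row of masks. To our knowledge, the trade-off between evaluations, patch speed and wrong frames has not been determined before.

### 6.2 Online Learning and Dispute Resolution

Algorithm 1 is a winner-stays rule of the kind used for dueling bandits [6]. Charging each disruption to progress in locating a faulty party resembles dispute control in secure computation [7]. Random audits are standard in label-efficient prediction [8]. Our anchors are similar in spirit to mixing past posteriors [9], and our nested regions to hierarchical tracking of mobile users [10].

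### 6.3 Unpredictable Paths

Benjamini, Pemantle and Peres [4] introduced unpredictable paths and bounded their intersections. Arias-Castro et al. [11] combined such paths with a second-moment bound on a likelihood ratio to prove detection lower bounds. Lemma 4 follows that method. The decoy construction and its analysis under adaptive pair queries are what we add.

## 7 Conclusion

On a stream of two-mask-correct frames, two evaluations per frame hold a stationary patch to at most $n$ expected errors. For a moving patch, in the black-box model with stride at least the patch width, we determined the optimal number of errors up to a constant for real-time defenses and up to logarithmic factors for buffered ones. At unit speed, a vanishing error rate needs just over $n^{4/7}$ evaluations per frame in real time, and about $n^{1/2}$ on average.
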